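# Learning the Treatment Embedding Online: Optimal Regret and a Computational Barrier in Generator-Mediated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generator-mediated bandit, an agent picks one of $K$ prompts and a generative model produces the treatment that a user receives. The agent learns quickly if an analyst supplies the low-dimensional embedding through which treatments affect rewards. Learning that embedding online was left open. We study this problem for an unknown linear embedding of a $D$-dimensional treatment, an arbitrary bounded reward function for each of $C$ users, and a generator with smooth additive noise. The answer depends on whether messages are generated independently. If they are, then under the sparse parity conjecture no polynomial-time agent improves on the worst-case $\sqrt{KT}$ regret of ignoring the treatments. Suppose instead that the agent may complete one partial draft several times, which leaves the distribution of each message unchanged. Then a polynomial-time algorithm attains the known-embedding regret plus $\widetilde O(\sqrt{DT})$, for fixed latent dimension and diameter, and this is minimax optimal. A little reuse is not enough. If each draft is used at most $L$ times, with $4\le L\le T^{1/3}$, the worst-case polynomial-time regret with many prompts is $T^{3/4}L^{-1/4}$, up to a factor $\widetilde O(D^{1/4})$.

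## 1 Introduction

Generative models let an adaptive intervention write a new message for every user at every decision point. The agent controls only the prompt, while the user responds to the generated text. Brooks et al. [2025] formalized this as the *generator-mediated bandit* and proposed a Thompson sampler for it, GAMBITTS. By regressing rewards on a low-dimensional embedding of the delivered text, GAMBITTS shares information across prompts. With simulator access, its regret need not grow with their number.

That guarantee assumes that the analyst's embedding is the true one. In the experiments of Brooks et al., a poorly chosen embedding can make GAMBITTS worse than a bandit that ignores the text. Their first direction for future work is therefore to learn the embedding online, through sufficient dimension reduction.

We show that this cannot be done efficiently in the original protocol, assuming a standard hardness conjecture. The obstruction holds even for a known Gaussian generator. It applies to every polynomial-time agent, including those that use priors over embeddings or ensembles of neural networks.

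The obstruction disappears if the agent can pause the generator, save a partial draft, and complete it several times. We call the saved draft a *stem*. The agent commits to the number of completions before seeing the stem, so each message keeps its distribution and its expected reward. The messages become correlated, however, and the correlation exposes the embedding.

Our contributions are: (a) a polynomial-time algorithm whose regret is the known-embedding rate plus a $\sqrt T$ term that depends only logarithmically on the numbers of users and prompts, with no smoothness, monotonicity or signal-strength condition on the reward functions, (b) minimax lower bounds for both terms, (c) a reduction showing that, without reuse, efficient agents gain nothing in the worst case from observing treatments, and (d) upper and lower bounds that match in the horizon and the amount of reuse, for up to $T^{1/3}$ completions per stem.

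## 2 Related Work

When treatment distributions are known and overlap, importance weighting shares information across actions without any embedding. This idea underlies causal bandits [Lattimore et al., 2016] and bandits with mediator feedback, for which Eldowa et al. [2024] bound regret by a chi-squared capacity. In our setting a response may identify its prompt almost perfectly, so that capacity can be of order $K$. The prompts need only overlap in the unknown embedding.

Bandits with unknown single-index or multi-index rewards have been studied by Ma and Cai [2025], Dey et al. [2026], Liu et al. [2026] and in arXiv:2612.34438. There the covariates are seen before the action is chosen, and guarantees rest on regularity of the link. Liu et al., for example, exclude links whose first-order signal vanishes. Our treatments are realized after the action, and links with no low-order signal are the central difficulty.

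In supervised learning, such links make multi-index models hard to learn from independent samples [Damian et al., 2025]. Several ways around this are known. Diakonikolas et al. [2024] use queries to estimate gradients of a smoothed target and then apply principal component analysis. Cornacchia et al. [2025] use a random shift of the inputs. Bshouty et al. [2005] and Cornacchia et al. [2026] use the correlation in a random walk. Our algorithm builds on these ideas, since a stem acts as a random shift. Those works concern learning from one input distribution. We need to evaluate prompts that lie far from the sampled one, at the parametric rate, while paying regret for every sample.

We also borrow cross-products of independent averages from Kong et al. [2020], and the analysis of elimination under unknown bias from Lattimore et al. [2020]. Our hard generator uses the designs of Nisan and Wigderson [1994].

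## 3 Problem Formulation and Notation

There are $C$ contexts, which we call users, and $K\ge2$ prompts. Users are visited in rotation for $n$ periods, so the horizon is $T=Cn$. In round $t$, the agent (i) observes the user $X_t$, (ii) submits a prompt $A_t$, (iii) delivers the response, represented by a feature vector $G_t\in\mathbb R^D$, and (iv) observes a reward $Y_t\in[-1,1]$.

For user $x$ and prompt $a$, the response is generated in two stages:
$$G=\mu_{x,a}+U+W.$$
The *stem* $U\sim p_U$ and the *completion* $W\sim p_W$ are independent. A stem may represent the opening of a draft, a hidden outline, or a random rewording of the prompt. We write $\xi_{x,a}$ for the law of $G$ and make three assumptions.

**(A1) Smooth noise.** The densities $p_U,p_W$ are positive and twice continuously differentiable, and each satisfies $\nabla^2\log p\succeq-I$.

**(A2) Shared embedding.** Given $(x,G)$, the reward is drawn independently of everything else, with mean $f_x(B^\top G)$. The matrix $B\in\mathbb R^{D\times d}$ has orthonormal columns. The links $f_x:\mathbb R^d\to[-1,1]$ are arbitrary measurable functions.

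**(A3) Scale.** For some $R\ge1$ and all $x,a,b$,
$$\|B^\top(\mu_{x,a}-\mu_{x,b})\|\le R,\qquad \|\mu_{x,a}-\mu_{x,b}\|\le\sqrt D.$$

Assumption (A1) holds for the convolution of any distribution with $\mathcal N(0,I)$, so the noise may be correlated, multimodal or heavy-tailed. We call the generator *Gaussian* if $U,W\sim\mathcal N(0,I)$. In (A2), $B^\top G$ is the true embedding $Z^*$ of Brooks et al. Assumption (A3) lets a prompt move every feature by a constant amount.

As in their partially online setting, the generator has been studied offline. The agent knows the $\mu_{x,a}$, can evaluate $p_W$ and the score $s=-\nabla\log p_W$, and observes both $U$ and $G$. It knows $d$ and $T$, but not $B$, the links or $R$.

**Definition 1 (Blocks).** To open a *block* for a user, the agent chooses a prompt and a length $\ell\le L$. A fresh stem is then drawn. The user's next $\ell$ messages use that prompt and stem, with independent completions.

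The original protocol is the case $L=1$. For every $L$, each message has law $\xi_{x,a}$ conditionally on everything known before its stem was drawn. Put $F_x(y)=\mathbb E f_x(B^\top(y+U+W))$. The expected reward lost relative to the best prompts is therefore
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_aF_{X_t}(\mu_{X_t,a})-F_{X_t}(\mu_{X_t,A_t})\Big).$$

Let $\iota=\log(2CKDT)$ and $\|\theta\|_M^2=\theta^\top M\theta$. The letter $c$ denotes positive absolute constants that may change between occurrences, and $c_d$ may depend on $d$. The notation $\widetilde O$ hides a fixed polynomial in $d$ and $\iota$.

## 4 Methodology: Learning the Embedding from Reused Stems

Within a block, the average of $Ys(W)$ estimates the gradient of the expected reward with respect to the stem. This gradient lies in the column space of $B$. Its average over stems may vanish, so we work with its outer products.

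Two difficulties remain. First, a link may act weakly on most stems or strongly on a few. Long blocks detect the former and numerous short blocks detect the latter. We therefore divide the rounds among dyadic block lengths.

Second, prompts can be $\sqrt D$ apart, and projecting their differences onto an estimated subspace can magnify the estimation error. We use that subspace only to restrict a regression on independent completions.

Let $c_0$ be a large absolute constant, and let $c_1$ be large compared with $c_0$. For $L\ge4$ and epoch $J=0,1,\dots$, set
$$m=\lceil c_0d\iota\rceil,\qquad n_J=4m(J+1)2^J,\qquad J_0=\max\{0,\,J-\lfloor\log_2(L/4)\rfloor\},$$
$$\lambda=c_1(d\iota)^2\,2^{-J}\Big(D+\sqrt{CD\,2^{J_0}}\Big).$$

---

**Algorithm 1: Stem Reuse with Elimination**

Give each user $x$ an arbitrary incumbent prompt $b_x$. In each epoch $J$:

1. **Reuse** ($n_J$ periods). For each user $x$ and level $j=0,\dots,J$, put $\bar j=\max\{j,J_0\}$. Deliver $m2^{\bar j}$ blocks of length $4\cdot2^{J-\bar j}$ with prompt $b_x$. Give each such block $i$ the weight $\omega_i=2^{-j/2-\bar j}$. Let $\hat v_i^{1},\dots,\hat v_i^{4}$ be the averages of $Ys(W)$ over its four quarters.

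2. **Embed.** Summing over all users' blocks, let $\widehat M$ and $\widehat M'$ be the symmetric parts of $\sum_i\omega_i\hat v_i^{1}(\hat v_i^{2})^\top$ and $\sum_i\omega_i\hat v_i^{3}(\hat v_i^{4})^\top$. Let $P$ project onto the span of the eigenvectors of $\widehat M$ with eigenvalues above $\lambda$. The working embedding is
$$H=(P\widehat M'P+\lambda I)^{-1}P\widehat M',$$
with $H=0$ if the inverse does not exist.

3. **Eliminate** ($n_J$ periods, blocks of length one). For each user $x$, start from $\mathcal S_0=[K]$. For $r=0,1,\dots$:
   - Choose a maximal $\mathcal N_r\subseteq\mathcal S_r$ whose points $H\mu_{x,b}$ are pairwise more than $1$ apart. Deliver each $b\in\mathcal N_r$ exactly $16m4^r$ times.
   - For each $a\in\mathcal S_r$, pick $b\in\mathcal N_r$ such that $\delta=H(\mu_{x,a}-\mu_{x,b})$ has norm at most $1$. Split the new samples of $b$ into $m$ equal groups. Let $\widehat F(a)$ be a median of the group averages of $Y\,p_W(W-\delta)/p_W(W)$.
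   - Set $\mathcal S_{r+1}=\{a\in\mathcal S_r:\widehat F(a)\ge\max_{a'\in\mathcal S_r}\widehat F(a')-2^{1-r}\}$.

4. **Update.** When the $n_J$ periods end, let $b_x$ be any surviving prompt.

---

All blocks have length at most $L$. The running time is polynomial in $C,K,D,T$, with a degree that does not depend on $d$.

## 5 Theoretical Guarantees

As a baseline, a standard bandit that ignores treatments has regret $\widetilde O(\sqrt{CKT})$. With a known embedding, the role of $K$ is played by the effective number of prompts
$$N=\min\{K,(15R)^d\}.$$
Appendix A proves the results of this section.

### 5.1 Regret Analysis for Algorithm 1

**Theorem 1.** *Under (A1)–(A3), for every $L\ge4$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\widetilde O\Big(\sqrt{NCT}+e^{cR^2}\Big[\sqrt{DT}+T^{3/4}(D/L)^{1/4}+C\Big]\Big).$$
*If $L\ge T/\max\{C,D\}$, the term containing $L$ can be dropped.*

With enough reuse, the price of the unknown embedding is $e^{cR^2}\sqrt{DT}$, apart from a start-up cost per user. It is paid once for the whole population. For fixed $d$ and $R$, a study with $C\ge D$ users attains the known-embedding rate up to logarithms. No eigengap is assumed, and $B$ need not be identifiable.

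### 5.2 Minimax Lower Bounds

Both leading terms are necessary, even with unlimited computation and reuse.

**Theorem 2.** *Let $D$ be at least a large constant times $\max\{d,R^2,\log K\}$. For each bound below there is a Gaussian generator such that every agent, for every $L$, suffers the stated regret on some instance satisfying (A1)–(A3).*

*(a) If $B$ is revealed to the agent, $\mathrm{Reg}_T\ge c_d\min\{T,\sqrt{NCT}\}$.*

*(b) If the links are revealed to the agent,*
$$\mathrm{Reg}_T\ge c\min\Big\{T,\ \sqrt{KT},\ e^{cR^2}\sqrt{DT/\log K}\Big\}.$$

For fixed $d,R$ and $K,T\ge D$, the minimax regret with unrestricted reuse is thus $\sqrt{(C+D)T}$ up to logarithms. Part (b) also shows that exponential dependence on $R^2$ cannot be avoided.

### 5.3 Lower Bound for Polynomial-Time Agents

In the *sparse parity problem*, an algorithm receives independent pairs $(\sigma,y)$, with $\sigma$ uniform on $\{\pm1\}^q$ and $y\in\{\pm1\}$. In the null case, $y$ is an independent fair sign. In the planted case, $\mathbb E[y\mid\sigma]=\frac12\prod_{i\in S}\sigma_i$ for one hidden, uniformly random set $S$ of size $d$. The best known algorithms take time $q^{\Omega(d)}$ [Valiant, 2015]. We use a weak form of the usual hardness assumption.

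**Conjecture (Sparse parity).** *For every $\kappa$ and all sufficiently large $d$, every randomized algorithm running in time $q^\kappa$ distinguishes the two cases with advantage $o(1)$ as $q\to\infty$.*

**Theorem 3.** *Assume the conjecture, and fix integers $k,\kappa\ge1$. There are a dimension $d$ and Gaussian generators, indexed by primes $q$, with*
$$C=R=1,\qquad D=q^2,\qquad K=q^k,$$
*for which the following holds. Let $L\le T\le D^\kappa$ be efficiently computable functions of $q$. For all large $q$, every agent with total running time $D^\kappa$ has*
$$\mathrm{Reg}_T\ge c_d\min\Big\{\sqrt{KT},\ \frac{T^{3/4}}{(L-1)^{1/4}},\ \frac TL\Big\}$$
*on average over an explicit prior on instances satisfying (A1)–(A3). The middle term is infinite when $L=1$.*

*On the same instances, an agent with unlimited computation and $L=1$ has regret $O(\sqrt{dT\log(DT)})$.*

Because the bound is Bayesian, it also covers any efficient version of GAMBITTS that is given the correct prior over embeddings.

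The table summarizes the worst-case regret of polynomial-time agents. It takes $C=R=1$, $K\ge D^2$ a fixed power of $D$, $K\le T\le K^2$, and $d$ a sufficiently large constant. Logarithms are omitted.

| Completions per stem | Lower bound | Upper bound |
|---|---|---|
| $L=1$ | $\sqrt{KT}$ (conditional) | $\sqrt{KT}$ |
| $4\le L\le T^{1/3}$ | $T^{3/4}L^{-1/4}$ (conditional) | $D^{1/4}\,T^{3/4}L^{-1/4}$ |
| $L\ge T/D$ | $\sqrt{DT}$ (unconditional) | $\sqrt{DT}$ |

Since $T$ can be any fixed power of $D$, the exponents of $T$ and $L$ in the middle row are sharp. When $K=T$, independent generation forces linear regret, while reuse gives $\widetilde O(\sqrt{DT})$.

## 6 Discussion and Future Work

Two systems can draw each message from the same prompt-specific distribution and still pose very different learning problems. Whether an unknown embedding can be learned efficiently depends on how randomness is shared across messages. The ability to save and resume a generation is therefore a resource for learning, alongside simulator access.

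Some quantitative gaps remain. Our bounds do not match for $T^{1/3}<L<T/D$, and we have not determined the constant in $e^{cR^2}$ or the dependence on $d$. The model is also idealized: the generator is known, prompts translate its output, and the embedding is linear in the features. These restrictions strengthen the lower bounds but limit the algorithm, which we have not tested on language models. Finally, (A2) excludes habituation. If users tire of similar messages, stems would need to be hidden from them or shared across users.

## Appendix A: Further Theoretical Discussion

This appendix has three parts:

- Appendix A.1 proves Theorem 1.
- Appendix A.2 proves Theorem 2.
- Appendix A.3 proves Theorem 3.

### A.1 Upper Regret Bound for Algorithm 1

#### A.1.1 Consequences of Smooth Noise

The first two facts below are known; see Altschuler and Chewi [2023].

**Lemma 1.** *Let $p$ be either density in (A1), and let $V\sim p$.*

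*(i) $\mathbb E\exp\langle\nabla\log p(V),\theta\rangle\le\exp(\|\theta\|^2/2)$ for every $\theta$.*

*(ii) $\mathbb E[(p(V-\delta)/p(V))^\alpha]\le\exp(\alpha(\alpha-1)\|\delta\|^2/2)$ for every $\delta$ and $\alpha\ge1$.*

*(iii) The function $g_x(y)=\mathbb Ef_x(B^\top(y+W))$ is continuously differentiable, with*
$$\nabla g_x(y)=\mathbb E[f_x(B^\top(y+W))\,s(W)]\in\operatorname{col}(B),\qquad\|\nabla g_x(y)\|\le1.$$

*Proof.* The function $\log p(w)+\|w\|^2/2$ is convex. Hence
$$p(w+\theta)\ge p(w)\exp\big(\langle\nabla\log p(w),\theta\rangle-\|\theta\|^2/2\big),$$
and integration gives (i). Convexity between $w$ and $w-\alpha\delta$ gives
$$p(w-\delta)^\alpha p(w)^{1-\alpha}\le p(w-\alpha\delta)\exp\big(\alpha(\alpha-1)\|\delta\|^2/2\big),$$
and integration gives (ii).

By (i), $\mathbb E\langle s(W),\theta\rangle^2\le\|\theta\|^2$, so $\nabla p_W$ is integrable. We may therefore differentiate the convolution $g_x(y)=\int f_x(B^\top z)p_W(z-y)\,dz$. This yields the formula and the norm bound. The gradient lies in $\operatorname{col}(B)$ because $g_x$ depends only on $B^\top y$. ∎

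Fix an epoch whose reuse phase is completed, and condition on its past. For a block $i$ of user $x$ with stem $U_i$, let $v_i=\nabla g_x(\mu_{x,b_x}+U_i)$. Define
$$M_x=\sum_{i\text{ of user }x}\omega_iv_iv_i^\top,\qquad M=\sum_xM_x,\qquad Q=M+\lambda I.$$
The range of $M$ lies in $\operatorname{col}(B)$.

#### A.1.2 Bounding the Error in the Working Embedding

We first show that $H$ replaces each prompt difference by a short vector that is nearly equivalent to it under $M$.

**Lemma 2.** *With probability at least $1-T^{-2}$, we have $\operatorname{rank}H\le d$, and every difference $\Delta=\mu_{x,a}-\mu_{x,b}$ satisfies*
$$\|H\Delta\|\le7R,\qquad\|\Delta-H\Delta\|_M\le8R\sqrt\lambda.$$

*Proof.* Condition also on the stems. Let $\ell_i=2^{J-\bar j}$ be the quarter length of block $i$. By Lemma 1 and $|Y|\le1$, the errors $\varepsilon_i^h=\hat v_i^h-v_i$ are independent and centered. Moreover, $\langle\varepsilon_i^h,\theta\rangle$ has sub-Gaussian norm at most $c\|\theta\|/\sqrt{\ell_i}$. The weights satisfy
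$$\frac{\omega_i}{\ell_i}=2^{-j/2-J}\le2^{-J},\qquad\sum_i\Big(\frac{\omega_i}{\ell_i}\Big)^2\le Cm(J+1)2^{J_0}4^{-J}\le cd\iota^2C\,2^{J_0}4^{-J}.$$

For fixed $\theta,\theta'$, expanding $\theta^\top(\widehat M-M)\theta'$ gives a bounded number of sums of two kinds, up to exchanging $\theta$ and $\theta'$.

- The sum $\sum_i\omega_i\langle v_i,\theta\rangle\langle\varepsilon_i^h,\theta'\rangle$ is sub-Gaussian with variance proxy $c2^{-J}\|\theta\|_M^2\|\theta'\|^2$.
- The sum $\sum_i\omega_i\langle\varepsilon_i^1,\theta\rangle\langle\varepsilon_i^2,\theta'\rangle$ has independent centered terms, with sub-exponential norms at most $c\|\theta\|\|\theta'\|\omega_i/\ell_i$.

The Hoeffding and Bernstein inequalities [Vershynin, 2018, Theorems 2.6.2 and 2.8.1] show that, with probability at least $1-ce^{-u}$,
$$|\theta^\top(\widehat M-M)\theta'|\le c\sqrt{u2^{-J}}\big(\|\theta\|_M\|\theta'\|+\|\theta\|\|\theta'\|_M\big)+c2^{-J}\Big(u+\iota\sqrt{udC2^{J_0}}\Big)\|\theta\|\|\theta'\|.\tag{1}$$
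The same bound holds for $\widehat M'$.

*The subspace.* Take $u=cD\iota$ and apply a union bound over pairs from a $1/4$-net of the $Q$-unit sphere, of size at most $9^D$. We have $\|\theta\|_M\le\|\theta\|_Q$ and $\|\theta\|\le\|\theta\|_Q/\sqrt\lambda$. For large $c_1$ it follows that
$$|\theta^\top(\widehat M-M)\theta'|\le\tfrac14\|\theta\|_Q\|\theta'\|_Q\quad\text{for all }\theta,\theta',\tag{2}$$
and likewise for $\widehat M'$. In particular, both $\widehat M+\lambda I$ and $\widehat M'+\lambda I$ dominate $\frac34Q$, so the inverse defining $H$ exists.

Let $\mathcal V$ be the range of $P$. If $M\theta=0$, then (2) gives $\theta^\top\widehat M\theta\le\lambda\|\theta\|^2/4$. Thus $\mathcal V\cap\ker M=\{0\}$, and $\dim\mathcal V\le d$. For $\theta\perp\mathcal V$,
$$\tfrac34\|\theta\|_Q^2\le\theta^\top(\widehat M+\lambda I)\theta\le2\lambda\|\theta\|^2,\quad\text{so}\quad\|\theta\|_Q\le2\sqrt\lambda\|\theta\|.\tag{3}$$

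*Irrelevant directions.* Put $\Delta_\perp=(I-BB^\top)\Delta$. Then $M\Delta_\perp=0$ and $\|\Delta_\perp\|\le\sqrt D$. Given the stems, $\widehat M'$ is independent of $\mathcal V$. Apply (1) to $\widehat M'$ with $\theta'=\Delta_\perp$ and $u=cd\iota$. Take a union bound over the at most $CK^2$ differences and a $1/2$-net of the $Q$-unit sphere of $\mathcal V$, of size at most $5^d$. For all $\theta\in\mathcal V$ we obtain
$$|\theta^\top\widehat M'\Delta_\perp|\le c\Big(\sqrt{d\iota D2^{-J}}+d\iota^{3/2}2^{-J}\sqrt{CD2^{J_0}/\lambda}\Big)\|\theta\|_Q\le\sqrt\lambda\,\|\theta\|_Q.\tag{4}$$
The total failure probability is at most $T^{-2}$.

*The regression.* Write $\Delta=\Delta_0+\Delta_1+\Delta_\perp$, where $\Delta_0=PBB^\top\Delta$ and $\Delta_1=(I-P)BB^\top\Delta$. Both have norm at most $R$, and (3) gives $\|\Delta_1\|_Q\le2R\sqrt\lambda$.

By the definition of $H$, the vector $\delta=H\Delta$ lies in $\mathcal V$ and solves $P(\widehat M'+\lambda I)\delta=P\widehat M'\Delta$. Testing this equation against $\theta=\delta-\Delta_0\in\mathcal V$ gives
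$$\tfrac34\|\theta\|_Q^2\le\theta^\top(\widehat M'+\lambda I)\theta=\theta^\top\widehat M'\Delta_1+\theta^\top\widehat M'\Delta_\perp-\lambda\theta^\top\Delta_0.$$
By (2) and (4), the right side is at most $(\frac52R+1+R)\sqrt\lambda\|\theta\|_Q$. Hence $\|\theta\|_Q\le6R\sqrt\lambda$. We conclude that
$$\|\delta\|\le\|\Delta_0\|+\|\theta\|\le7R,\qquad\|\Delta-\delta\|_M\le\|\Delta_1\|_Q+\|\theta\|_Q\le8R\sqrt\lambda.$$
Finally, the range of $H$ lies in $\mathcal V$, so $\operatorname{rank}H\le d$. ∎

#### A.1.3 From Sampled Stems to All Prompts

We use the $\epsilon$-net theorem [Blumer et al., 1989]. For a class of sets of VC dimension $\nu$, a sample of $c\epsilon^{-1}(\nu\log(2/\epsilon)+\log(1/\eta))$ independent points meets every set of probability greater than $\epsilon$, except with probability $\eta$.

**Lemma 3.** *With probability at least $1-T^{-2}$, for every user $x$, every $\theta$, and every $y$ with $\|B^\top(y-\mu_{x,b_x})\|\le2R$,*
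$$|\langle\nabla F_x(y),\theta\rangle|\le ce^{14R^2}\Big(\|\theta\|_{M_x}+2^{-7J/8}\|B^\top\theta\|\Big).$$

*Proof.* Let $v(U)=\nabla g_x(\mu_{x,b_x}+U)$. The sets $\{v\in\operatorname{col}(B):|\langle v,\theta\rangle|>t\}$ are unions of two halfspaces, so they have VC dimension $O(d)$.

Split the user's level-$j$ stems into $2^{\bar j-j}$ groups of size $m2^j$. There are at most $T$ groups over all users and levels. For large $c_0$, with probability at least $1-T^{-2}$, the vectors $v_i$ of every level-$j$ group meet every such set of probability greater than $2^{-j}$. Work on this event.

Fix $\theta$, and put $\zeta=|\langle v(U),\theta\rangle|$ for a fresh stem $U$. Level $j$ contributes to $\|\theta\|_{M_x}^2$ exactly $2^{-3j/2}$ times the average, over its groups, of $\sum_{i\in\text{group}}\langle v_i,\theta\rangle^2$. Some group therefore has all its values $|\langle v_i,\theta\rangle|$ at most
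$$t_j=2^{3j/4}\|\theta\|_{M_x}.$$
It follows that $\mathbb P(\zeta>t_j)\le2^{-j}$ for $0\le j\le J$. Also, $\zeta\le\|B^\top\theta\|$ by Lemma 1(iii).

Let $\pi=BB^\top(y-\mu_{x,b_x})$ and $\Lambda=p_U(U-\pi)/p_U(U)$. Since $g_x$ depends only on the embedding,
$$\nabla F_x(y)=\mathbb E\,v(U+\pi)=\mathbb E[v(U)\Lambda].$$
We have $\mathbb E\Lambda=1$, and Lemma 1(ii) gives $(\mathbb E\Lambda^8)^{1/8}\le e^{14R^2}$. Splitting at the thresholds $t_j$ and applying Hölder's inequality yields
$$\mathbb E[\zeta\Lambda]\le t_0+e^{14R^2}\Big(\sum_{j=1}^Jt_j2^{-7(j-1)/8}+\|B^\top\theta\|\,2^{-7J/8}\Big).$$
The sum is at most $c\|\theta\|_{M_x}$ because $3/4<7/8$. ∎

#### A.1.4 Proof of Theorem 1

*Accuracy of the estimates.* A change of variables shows that, under prompt $b$, the variable $Yp_W(W-\delta)/p_W(W)$ has mean $F_x(\mu_{x,b}+\delta)$. For $\|\delta\|\le1$, its second moment is at most $e$ by Lemma 1(ii). By Chebyshev's inequality, a group average in step $r$ errs by more than $2^{-r}$ with probability at most $e/16<1/4$. The median does so with probability at most $e^{-m/8}$.

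We may thus assume that all medians are accurate and that Lemmas 2 and 3 hold in every epoch. The complementary event contributes $O(\iota)$ to the regret.

Let $\rho_x=\operatorname{tr}(M^+M_x)$, where $M^+$ is the pseudoinverse. Then $M_x\preceq\rho_xM$ and $\sum_x\rho_x\le d$. The segment from $\mu_{x,b}+\delta$ to $\mu_{x,a}$ stays within latent distance $R+1\le2R$ of $\mu_{x,b_x}$. Its direction $\theta=\Delta-H\Delta$ satisfies $\|B^\top\theta\|\le2R$ and, by Lemma 2, $\|\theta\|_{M_x}\le8R\sqrt{\rho_x\lambda}$. Integrating Lemma 3 along the segment gives
$$|\widehat F(a)-F_x(\mu_{x,a})|\le2^{-r}+\beta_x,\qquad\beta_x=e^{cR^2}\Big(\sqrt{\rho_x\lambda}+2^{-7J/8}\Big).\tag{5}$$
The algorithm does not need to know $\beta_x$.

*Elimination.* Fix a user. If the best prompt in $\mathcal S_r$ is eliminated, (5) shows that the empirical leader, which survives, is worse by at most $2\beta_x$. By induction, the best prompt in $\mathcal S_r$ has gap at most $2r\beta_x$ from the optimum. Again by (5), each member of $\mathcal S_{r+1}$ is within $4\cdot2^{-r}+2\beta_x$ of the best member of $\mathcal S_r$. So every prompt in $\mathcal S_r$ has gap at most
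$$2^{3-r}+2r\beta_x.\tag{6}$$

The points $H\mu_{x,b}$ lie in a ball of radius $7R$ in a space of dimension at most $d$. A volume bound gives $|\mathcal N_r|\le\min\{K,(14R+1)^d\}\le N$. Step $r$ therefore lasts at most $\min\{n_J,16Nm4^r\}$ periods, and the first term of (6) costs at most $32\sqrt{Nmn_J}$ in that step. There are $O(\iota)$ steps.

If the phase ends in step $r$, then $n_J\le cNm4^r$. By (6), the new incumbent has gap at most $c\sqrt{Nm/n_J}+c\iota\beta_x$. It is used in the next reuse phase, which lasts $n_{J+1}\le4n_J$ periods. These two phases together cost user $x$ at most
$$c\iota\big(\sqrt{Nmn_J}+n_J\beta_x\big).$$

*Summation.* The first reuse phase costs $O(Cm)$ in total. By Cauchy–Schwarz, $\sum_x\sqrt{\rho_x}\le\sqrt{Cd}$. Every epoch that reaches elimination satisfies
$$C2^J\le T,\qquad n_J\le cd\iota^22^J,\qquad C2^{J_0}\le C+8T/L.$$
Summing over users and the $O(\iota)$ epochs, with $E=e^{cR^2}$, we obtain
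$$\mathrm{Reg}_T\le\widetilde O\Big(\sqrt{NCT}+E\Big[\sqrt{DT}+(CD)^{1/4}\sqrt T+T^{3/4}(D/L)^{1/4}+Cn^{1/8}\Big]\Big).$$
Young's inequality gives $E(CD)^{1/4}\le\sqrt C+E^2\sqrt D$ and $En^{1/8}\le\sqrt n+E^{4/3}$. Since $C\sqrt n=\sqrt{CT}$, the stated bound follows.

If $L\ge T/D$ or $L\ge T/C$, the term containing $L$ is at most $\sqrt{DT}$ or $(CD)^{1/4}\sqrt T$, respectively, and is absorbed. ∎

### A.2 Lower Regret Bounds for All Agents

Rewards in this section are signs with means in $[-\frac12,\frac12]$. The KL divergence between two such rewards is at most $\frac43$ times the squared difference of their means. Consider two instances that share a generator and have mean reward functions $h$ and $h'$. The chain rule gives
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_{h'})\le\tfrac43\sum_t\mathbb E_h\big(h(X_t,G_t)-h'(X_t,G_t)\big)^2.\tag{7}$$
Because block lengths are chosen before stems are drawn, $G_t$ has law $\xi_{X_t,a}$ given $A_t=a$, for every $L$.

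**Lemma 4.** *Consider a fixed set of $n'$ rounds and $K'\ge2$ prompts. Suppose that under $\mathbb P_a$, prompt $a$ beats all others by at least $\gamma$ in these rounds. If $\frac1{K'}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac18$ for some reference law $\mathbb P_0$, then the regret in these rounds, averaged over $a$, is at least $\gamma n'/4$.*

*Proof.* By the Pinsker and Jensen inequalities, the expected fraction of rounds using $a$ under $\mathbb P_a$ averages at most $1/K'+1/4\le3/4$. ∎

*Proof of Theorem 2(a).* Choose $N'$ distinct points $z_a\in\mathbb Z^d$ with diameter at most $R$, where $\max\{2,c_dN\}\le N'\le K$. A subset of a cubic grid works if $R\ge\sqrt d$, and two adjacent points work otherwise. Set $\mu_{x,a}=Bz_a$. Any remaining prompts are duplicates, which we identify with their originals.

Draw $a_x$ uniformly and independently for each user, and let
$$f_x(z)=\epsilon\,\mathbb 1\{\|z-z_{a_x}\|_\infty<\tfrac12\}.$$
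Under $\mathcal N(0,2I_d)$, the central unit cube has more mass than any other lattice cube, by at least $c_d$. Thus $a_x$ beats every other prompt by $c_d\epsilon$.

Fix $x$ and the other users' links, and take $f_x=0$ as the reference. The cubes are disjoint, so (7) bounds the average divergence by $\frac43n\epsilon^2/N'$. Take $\epsilon=\frac14\min\{1,\sqrt{N'/n}\}$, apply Lemma 4, and sum over users. ∎

*Proof of Theorem 2(b).* All users share the same prompts and link. Choose unit vectors $w_1,\dots,w_K$, orthogonal to the basis vectors $\mathbf e_1,\dots,\mathbf e_d$, such that
$$|\langle w_a,w_b\rangle|\le c\sqrt{\log K/D}\le\tfrac12\qquad(a\ne b).$$
Random unit vectors have this property with positive probability. Put $\mu_a=\frac12\sqrt D\,w_a$ and $\alpha=R/\sqrt D$.

In instance $a$, the first column of $B$ is $u_a=\sqrt{1-\alpha^2}\,\mathbf e_1+\alpha w_a$. In the reference instance it is $u_0=\mathbf e_1$. The other columns are $\mathbf e_2,\dots,\mathbf e_d$. The link is $\epsilon\phi(z_1)$, where $\phi(z)=\min\{1,(z-R/2)_+\}$.

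We have $u_a^\top\mu_a=R/2$ and $|u_a^\top\mu_b|\le R/4$ for $b\ne a$. Hence (A3) holds, and prompt $a$ beats the others by $c\epsilon$ in instance $a$.

Under a prompt $b\ne a$, the variable $(u_a-u_0)^\top G$ is Gaussian with second moment at most $cR^2\log K/D$. Each of $u_a^\top G$ and $u_0^\top G$ exceeds $R/2$ with probability at most $e^{-R^2/64}$. The function $\phi$ is $1$-Lipschitz and vanishes below $R/2$, so Cauchy–Schwarz gives
$$\mathbb E\big(\phi(u_a^\top G)-\phi(u_0^\top G)\big)^2\le cR^2e^{-R^2/128}\frac{\log K}D\le ce^{-R^2/200}\frac{\log K}D.$$
Under prompt $a$, this expectation is at most $1$. By (7), the divergence averaged over $a$ is at most
$$cT\epsilon^2\Big(\frac1K+e^{-R^2/200}\frac{\log K}D\Big).$$
Choose the largest $\epsilon\le\frac12$ that makes this at most $\frac18$, and apply Lemma 4. ∎

### A.3 Lower Regret Bound for Polynomial-Time Agents

*Proof of Theorem 3.* We turn a low-regret agent into a test for sparse parity. The test must simulate every prompt, as well as correlated blocks, from independent uniform examples.

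*The instances.* Index coordinates by $\mathbb F_q^2$ and prompts by polynomials over $\mathbb F_q$ of degree less than $k$. Let $\Gamma_a$ be the graph of $a$. Then $|\Gamma_a|=q$, and $|\Gamma_a\cap\Gamma_b|<k$ for $a\ne b$. Take $d\ge k$ and $\mu_a=d^{-1/2}\mathbb 1_{\Gamma_a}$.

The prior draws a uniform prompt $a^*$ and a uniform $d$-subset $S\subseteq\Gamma_{a^*}$. Rewards are signs with
$$\mathbb E[Y\mid G]=\epsilon\chi_S(G),\qquad\chi_S(G)=\prod_{i\in S}\operatorname{sign}(G_i),$$
where
$$\epsilon=\tfrac1{30}\min\Big\{\sqrt{K/T},\ (T(L-1))^{-1/4},\ 1/L\Big\}.$$
Assumptions (A1)–(A3) hold with $R=1$ and $B$ selecting the coordinates in $S$. Prompt $a^*$ has mean reward $\gamma_d\epsilon$, where $\gamma_d>0$ depends only on $d$. Every other prompt leaves some coordinate of $S$ centered, and so has mean reward zero.

The test draws $a^*$ itself and identifies the $q$ parity coordinates with $\Gamma_{a^*}$.

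*Simulating one message.* For $a\ne a^*$, let $I=\Gamma_a\cap\Gamma_{a^*}$ and draw $G'\sim\xi_a$. Request parity examples $(\sigma,y)$ until $\sigma_I=\operatorname{sign}(G'_I)$. This takes at most $2^k$ requests in expectation. Set $G_i=\sigma_i|G'_i|$ for $i\in\Gamma_{a^*}\setminus I$, and $G_i=G'_i$ elsewhere.

The modified coordinates are independent centered Gaussians, so $G\sim\xi_a$. The signs of $G$ on $\Gamma_{a^*}$ equal $\sigma$. Thus $\mathbb E[y\mid G]=\chi_S(G)/2$ in the planted case, and $y$ is an independent fair sign in the null case.

*Simulating a block.* Suppose the agent requests a block of length $\ell$, truncated at the horizon, with prompt $a\ne a^*$. Generate one pair $(G,y)$ as above and place $G$ at a uniformly random position. Give it reward $y$ with probability $2\ell\epsilon$, and a fair sign otherwise. Draw the stem from its conditional law $\mathcal N((G-\mu_a)/2,I_D/2)$. Fill the other positions with fresh completions and fair rewards.

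Let $\mathbb Q$ be the law of a block whose rewards are all independent fair signs. In the null case, the simulated block has law $\mathbb Q$.

For the planted case, fix $S$ and let $\eta_j$ be the $j$-th reward times $\chi_S$ of the $j$-th message. Under $\mathbb Q$, these are independent fair signs. The real and simulated blocks have respective densities
$$\prod_{j=1}^\ell(1+\epsilon\eta_j)\qquad\text{and}\qquad1+\epsilon\sum_{j=1}^\ell\eta_j$$
with respect to $\mathbb Q$. They agree to first order, and the second is at least $\frac12$. Bounding KL by the chi-squared divergence and using orthogonality of the products of the $\eta_j$, we get
$$\mathrm{KL}(\text{real}\,\|\,\text{simulated})\le2\big[(1+\epsilon^2)^\ell-1-\ell\epsilon^2\big]\le2\ell(\ell-1)\epsilon^4.\tag{8}$$

For a block with prompt $a^*$, the test simply samples from $\mathbb Q$. The corresponding divergence is at most $\ell\epsilon^2$.

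*The decision.* Let $\tau=10T/K$. The test answers "planted" as soon as the total length requested with $a^*$ reaches $\tau$, before simulating that block. If this never happens, it answers "null".

In the null case, the agent interacts with an environment that does not depend on $a^*$. Markov's inequality bounds the probability of answering "planted" by $T/(K\tau)=0.1$.

In the planted case, apply the chain rule over blocks together with (8). For each $(a^*,S)$, the divergence between the real and simulated interactions, up to the stopping time, is at most
$$2T(L-1)\epsilon^4+\tau\epsilon^2\le\tfrac1{50}.$$
Their total variation distance is therefore at most $0.1$.

Suppose the agent's Bayesian regret is at most $\gamma_d\epsilon T/4$. By Markov's inequality, in the real interaction it uses $a^*$ at least $T/2$ times with probability at least $\frac12$. For $K\ge20$ we have $\tau\le T/2$. The test then answers "planted" with probability at least $0.4$, and its advantage is at least $0.3$.

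The agent reads only polynomially many bits of the features, and these can be sampled to total variation error $o(1)$. Truncating the rejection sampling adds another $o(1)$. The test thus runs in time $q^{\kappa'}$, where $\kappa'$ depends only on $k$ and $\kappa$. Choose $d\ge k$ large enough for the conjecture to apply with $\kappa'$. For all large $q$, the Bayesian regret must then exceed $\gamma_d\epsilon T/4$, which is the claimed bound.

*Unlimited computation.* Under any prompt, the coordinate signs are independent with means in $[0,0.6]$. For every $d$-set $S'\ne S$, it follows that
$$\mathbb E\big[Y(\chi_S(G)-\chi_{S'}(G))\big]\ge0.4\epsilon.$$
By Hoeffding's inequality, maximizing the empirical correlation over all $d$-sets identifies $S$ from $cd\log(DT)/\epsilon^2$ independent messages, except with probability $1/T$. Since $d\ge k$, the set $S$ determines $a^*$. Using $a^*$ afterwards gives regret at most
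$$1+\epsilon\min\{T,\ cd\log(DT)/\epsilon^2\}=O\big(\sqrt{dT\log(DT)}\big).\qquad∎$$
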